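\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\XX}{\mathcal{X}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\diag}{diag}

\title{SDP-CROWN without Semidefinite Programming:\\
An Elementary Proof of the $\ell_2$-Norm Linear Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SDP-CROWN verifier of Chiu, Chen, Zhang and Zhang rests on a closed-form
linear lower bound for a weighted sum of ReLUs over a Euclidean ball. The
formula is short, but its derivation passes through a semidefinite programming
(SDP) relaxation, a chordal decomposition and a conic dual. In this paper, we
prove the same bound, for every center, radius, slope and multiplier, by
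checking the sign of a real number and completing one square. The proof
introduces no optimization problem and invokes no outside result. Its equality
case recovers the known tightness of the bound on balls centered at the origin.
The same scalar inequality also gives the extensions of the bound to ellipsoids
and affine images.
\end{abstract}

\section{Introduction}

A bound propagation verifier certifies a neural network by replacing each
nonlinear layer with a linear bound that is valid on a set containing the
layer's inputs \citep{zhang2018}. That set is usually a box, so that neurons
can be treated one at a time. Under $\ell_2$-norm perturbations this is
wasteful, because the box around an $n$-dimensional ball reaches $\sqrt n$
times as far from the center as the ball does.

\citet{chiu2025} avoided this loss with a linear bound that is built on the
ball itself and has a single extra scalar parameter. The validity of that bound
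is their main result (Theorem~4.1 there and here), and the soundness of their
verifier SDP-CROWN depends on it. Although its statement involves only vectors,
its proof works with $n$ matrix inequalities and $3n$ auxiliary multipliers,
all of which are eliminated by the end.

We show that these objects need not be introduced. After a linear term is
absorbed into the slope, the contribution of neuron $i$ is at least a constant
times $|x_i|$, and this in turn is at least a concave quadratic in $x_i$. The
quadratics add up to a function of the distance from $x$ to the center of the
ball, and the theorem follows. The complete argument is the two displayed lines
of Section~\ref{sec:proof}.

\subsection{Related work}

We know of two earlier proofs of the theorem, and both use an SDP relaxation.
The original proof \citep[Section~4.1 and Appendix~D]{chiu2025} starts from the
relaxation of \citet{brown2022}; we outline it in Section~\ref{sec:sdp}. More
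recently, \citet[Theorem~1]{chiu2026} gave a bound over affine images of
ellipsoids, which has the ball as a special case. They write
$\relu(z)=(z+|z|)/2$ and relax $|z|$ and its square to new variables under
semidefinite constraints. The absolute value is central to our proof as well,
but we do not relax it.

The tools that we use are classical. Adding a nonnegative multiple of a
constraint to an objective is weak Lagrangian duality
\citep[Chapter~5]{boyd2004}, and its use to decouple a separable problem with a
shared budget goes back at least to \citet{everett1963}. The completed square
is Young's inequality. In verification, \citet{dvijotham2018} dualized the
nonconvex problem directly and obtained one-dimensional subproblems for the
neurons. \citet{berrada2021} allowed nonlinear multipliers and related the
quadratic ones to SDP verifiers. The bound itself is due to \citet{chiu2025};
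our contribution is the observation that these elementary tools produce exactly
their formula.

\subsection{Notations}

Vectors lie in $\R^n$ and have entries $x_i$. The function
$\relu(t)=\max\{t,0\}$ and the minimum act on vectors entrywise, and
$\BB_2(\hat x,\rho)=\{x:\|x-\hat x\|_2\le\rho\}$. To allow a zero multiplier,
we read $a^2/0$ as $0$ when $a=0$ and as $+\infty$ otherwise.

\section{Preliminaries}

\subsection{Problem description}

Fix coefficients $c\in\R^n$, a slope $g\in\R^n$ and a ball
$\BB_2(\hat x,\rho)$. An offset $h$ is \emph{valid} if
$c^T\relu(x)\ge g^Tx+h$ throughout the ball. The largest valid offset is
\begin{equation}\label{eq:hstar}
h^\star(g)=\min_{x\in\BB_2(\hat x,\rho)}\ c^T\relu(x)-g^Tx .
\end{equation}
This problem is nonconvex in general, and a verifier needs an explicit lower
bound on its value.

\subsection{The semidefinite programming derivation}\label{sec:sdp}

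We recall the argument of \citet{chiu2025} for comparison only. It splits
$x=u-v$ into complementary nonnegative parts and relaxes \eqref{eq:hstar} to an
SDP with one $3\times3$ block per neuron. A chordal decomposition theorem
\citep[Theorem~9.2]{vandenberghe2015} replaces each block by two coupled
$2\times2$ blocks. The dual of the resulting program is computed and rewritten
as a second-order cone program in a scalar $\lambda$ and three vectors
$s,t,\mu\in\R^n$. Optimizing out the three vectors leaves a valid offset for
each $\lambda$.

\section{Redundancy of the lifting for $\ell_2$-norm balls}

A relaxation is unnecessary because the neurons in \eqref{eq:hstar} interact
only through one sum of squares. Once that constraint is given a multiplier,
the function
\begin{equation}\label{eq:lagrangian}
L_\lambda(x)=c^T\relu(x)-g^Tx
 +\frac{\lambda}{2}\left(\|x-\hat x\|_2^2-\rho^2\right)
\end{equation}
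is a sum of functions of one variable. It pays to expand each of them around
the kink at $0$, rather than around $\hat x_i$. Up to a constant, each is then
$\frac\lambda2x_i^2$ plus a multiple of $|x_i|$, where the multiple depends
only on the sign of $x_i$. All of the nonconvexity is thus a choice between two
numbers, and it suffices to keep the smaller one.

\section{Proposed proof}

We now state the theorem and prove it from scratch.

\begin{theorem}[{\citealp[Theorem~4.1]{chiu2025}}]\label{thm:main}
Let $c,g,\hat x\in\R^n$, $\rho\ge0$ and $\lambda\ge0$. Define
\[
\phi_i=\min\{c_i-g_i-\lambda\hat x_i,\ g_i+\lambda\hat x_i,\ 0\},
\qquad
h(g,\lambda)=-\frac12\left(\lambda\left(\rho^2-\|\hat x\|_2^2\right)
 +\frac{\|\phi\|_2^2}{\lambda}\right).
\]
Then $c^T\relu(x)\ge g^Tx+h(g,\lambda)$ for every $x\in\BB_2(\hat x,\rho)$.
\end{theorem}

The original statement leaves the division by $\lambda=0$ implicit. Our
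convention agrees with the limit $\lambda\downarrow0$. Indeed, if $\phi\ne0$ at
$\lambda=0$, then $h(g,\lambda)\to-\infty$. Otherwise
$|\phi_i|\le\lambda|\hat x_i|$ for all $\lambda>0$, and $h(g,\lambda)\to0$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
For every $i$ and every real $x_i$,
\begin{equation}\label{eq:scalar}
c_i\relu(x_i)-(g_i+\lambda\hat x_i)x_i
\ \ge\ \phi_i|x_i|
\ \ge\ -\frac12\left(\lambda x_i^2+\frac{\phi_i^2}{\lambda}\right).
\end{equation}
The first inequality holds because its left side equals
$(c_i-g_i-\lambda\hat x_i)|x_i|$ for $x_i\ge0$ and
$(g_i+\lambda\hat x_i)|x_i|$ for $x_i\le0$. The second is
$(\lambda|x_i|+\phi_i)^2\ge0$ divided by $2\lambda$. (For $\lambda=0$, it
either reads $0\ge0$ or has right side $-\infty$.) Sum over $i$ and add
$\lambda\hat x^Tx$ to both sides to obtain
\begin{equation}\label{eq:sum}
c^T\relu(x)-g^Tx\ \ge\
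-\frac12\left(\lambda\left(\|x-\hat x\|_2^2-\|\hat x\|_2^2\right)
 +\frac{\|\phi\|_2^2}{\lambda}\right).
\end{equation}
The right side is at least $h(g,\lambda)$ when $\|x-\hat x\|_2\le\rho$.
\end{proof}

\section{Tightness analysis}

The proof of the main theorem is complete. In this section, we read off from
its equality case what the offset is and when it is optimal.

\begin{theorem}\label{thm:tight}
In the setting of Theorem~\ref{thm:main}, let $\lambda>0$ and put
\[
x^\lambda_i=
\begin{cases}
-\phi_i/\lambda & \text{if } c_i-g_i-\lambda\hat x_i\le g_i+\lambda\hat x_i,\\
\phantom{-}\phi_i/\lambda & \text{otherwise.}
\end{cases}
\]
Then $h(g,\lambda)=\min_{x\in\R^n}L_\lambda(x)=L_\lambda(x^\lambda)$. If
moreover $\|x^\lambda-\hat x\|_2=\rho$, then $h(g,\lambda)=h^\star(g)$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:sum} holds on all of $\R^n$ and rearranges to
$L_\lambda(x)\ge h(g,\lambda)$. Both steps of \eqref{eq:scalar} are equalities
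at $x^\lambda$. For the first, either $\phi_i=0$ and $x_i^\lambda=0$, or
$\phi_i<0$ and the sign of $x^\lambda_i$ selects the coefficient that equals
$\phi_i$. For the second, $\lambda|x_i^\lambda|+\phi_i=0$. Hence
$L_\lambda(x^\lambda)=h(g,\lambda)$. If $\|x^\lambda-\hat x\|_2=\rho$, then
$x^\lambda$ is feasible for \eqref{eq:hstar} with objective value
$h(g,\lambda)$, and it is optimal by Theorem~\ref{thm:main}.
\end{proof}

The SDP-CROWN offset is therefore the ordinary Lagrangian dual function of the
unrelaxed problem \eqref{eq:hstar}. Its exactness at the origin follows at
once.

\begin{corollary}[{\citealp[Theorems~5.2 and~5.3]{chiu2025}}]
If $\hat x=0$ and $\rho>0$, then
\[
h^\star(g)=\max_{\lambda\ge0}h(g,\lambda)=-\rho\,\|\min\{c-g,g,0\}\|_2 .
\]
\end{corollary}

\begin{proof}
Here $\phi=\min\{c-g,g,0\}$ does not depend on $\lambda$. If $\phi\ne0$, take
$\lambda=\|\phi\|_2/\rho$. Then $h(g,\lambda)=-\rho\|\phi\|_2$ and
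$\|x^\lambda\|_2=\rho$, so Theorem~\ref{thm:tight} applies. If $\phi=0$, the
valid offset $h(g,0)=0$ is attained in \eqref{eq:hstar} at $x=0$.
\end{proof}

Exactness can fail for other centers. For $n=1$, $c=\hat x=-1$, $g=0$ and
$\rho=1$, we have $h^\star(g)=0$, whereas
$h(g,\lambda)=-\max\{1-\lambda,\lambda\}^2/(2\lambda)\le-1/4$ for all
$\lambda\ge0$.

\section{Conclusion}

The linear bound behind SDP-CROWN is the sum of $n$ copies of the scalar
inequality \eqref{eq:scalar}. Semidefinite programming led to its discovery,
but is needed neither for its validity nor for its exactness at the origin.
Since the formula is unchanged, the verifier and its reported performance are
unaffected. Appendix~\ref{app:ext} applies the same inequality to the more
general input sets of \citet{chiu2025,chiu2026}.

\appendix
\section{Some extensions of the proof}\label{app:ext}

Inequality \eqref{eq:scalar} concerns one neuron, so each neuron may have its
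own multiplier. This gives a statement that covers both known extensions of
Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:ext}
Let $c,g,\hat x,p,q,w,\sigma\in\R^n$ with $w,\sigma\ge0$, and let $R\in\R$.
Suppose that every $x$ in a set $\XX\subseteq\R^n$ satisfies
\[
\sum_{i}w_i(x_i-\hat x_i)^2\le R
\qquad\text{and}\qquad
\relu(x_i)\le p_ix_i+q_i\quad\text{for all }i.
\]
Put $\psi_i=\min\{c_i-g_i+\sigma_i(1-p_i)-w_i\hat x_i,\
g_i+\sigma_ip_i+w_i\hat x_i,\ 0\}$. Then, for every $x\in\XX$,
\[
c^T\relu(x)\ \ge\ g^Tx-\sigma^Tq
-\frac12\left(R+\sum_i\left(\frac{\psi_i^2}{w_i}-w_i\hat x_i^2\right)\right).
\]
\end{theorem}

\begin{proof}
Use the upper bound on $\relu(x_i)$, and then \eqref{eq:scalar} with
$(c_i+\sigma_i,\ g_i+\sigma_ip_i,\ w_i)$ in place of $(c_i,g_i,\lambda)$:
\begin{align*}
c_i\relu(x_i)-g_ix_i+\sigma_iq_i
&\ge(c_i+\sigma_i)\relu(x_i)-(g_i+\sigma_ip_i)x_i\\
&\ge-\frac12\left(w_i(x_i-\hat x_i)^2-w_i\hat x_i^2
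 +\frac{\psi_i^2}{w_i}\right).
\end{align*}
Summing over $i$ gives the claim.
\end{proof}

\subsection{An ellipsoid intersected with a box}

Let $\XX$ be defined by $\sum_i(x_i-\hat x_i)^2/\hat\rho_i^2\le1$ and
$|x_i-\tilde x_i|\le\tilde\rho_i$ for all $i$, where
$\hat\rho_i,\tilde\rho_i>0$ and $|\tilde x_i|\le\tilde\rho_i$. For a scalar
$\lambda\ge0$ and a vector $\tau\ge0$, take
\[
w_i=\frac{\lambda}{\hat\rho_i^2},\qquad R=\lambda,\qquad
p_i=\frac{\tilde\rho_i+\tilde x_i}{2\tilde\rho_i},\qquad
q_i=\frac{\tilde\rho_i^2-\tilde x_i^2}{2\tilde\rho_i},\qquad
\sigma_i=2\tilde\rho_i\tau_i .
\]
The line $p_it+q_i$ is the chord of $\relu$ over the $i$-th interval, so
Theorem~\ref{thm:ext} applies. The result is the bound of
\citet[Theorem~C.1]{chiu2025}, whose $\phi_i$ is our $\hat\rho_i\psi_i$.

The condition $|\tilde x_i|\le\tilde\rho_i$ is assumed in their proof, although
not in their statement, and the formula needs it. For $n=1$, $c=g=\hat x=0$,
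$\tilde x=2$ and $\hat\rho=\tilde\rho=\lambda=\tau=1$, the formula gives the
offset $2$, which is invalid at $x=1\in\XX$. For an interval that does not
contain zero, one takes $(p_i,q_i)=(1,0)$ or $(0,0)$ instead, as
\citet{chiu2026} do.

\subsection{Affine images}

Suppose that every $x\in\XX$ satisfies $\relu(x_i)\le p_ix_i+q_i$ for all $i$,
lies in the ellipsoid $\|\diag(\hat\rho)^{-1}(x-\hat x)\|_2\le1$, and has the
form $x=\hat x+Au$ for a fixed matrix $A$ and some $\|u\|_2\le1$. For $w\ge0$,
a scalar $\eta\ge0$ and a vector $l>0$, put
\[
M=A^T\left(\diag(w)-\eta\diag(\hat\rho)^{-2}\right)A,
\qquad
\Gamma=\max_j\ \max\Big\{0,\ M_{jj}+\sum_{k\ne j}\frac{l_k}{l_j}|M_{jk}|\Big\}.
\]
The inequality $2|u_ju_k|\le(l_k/l_j)u_j^2+(l_j/l_k)u_k^2$ gives the scaled
Gershgorin estimate $u^TMu\le\Gamma\|u\|_2^2$. Hence, on $\XX$,
\[
\sum_iw_i(x_i-\hat x_i)^2
=u^TMu+\eta\,\|\diag(\hat\rho)^{-1}(x-\hat x)\|_2^2\le\Gamma+\eta .
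\]
Theorem~\ref{thm:ext} with $R=\Gamma+\eta$ now gives the bound of
\citet[Theorem~1]{chiu2026}, to whom this choice of $R$ is due. In their
notation, our $x$, $\hat x$, $\hat\rho$, $A$, $w$ and $\sigma$ are $z$,
$\hat z$, $d_z$, $W\diag(d_x)$, $\lambda$ and $\tau$.

\end{document}
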